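# Efficient Learners Need Many Labels on Adversarially Corrupted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Bressan, Cesa-Bianchi, d'Orsi, Esposito and Lattanzi, an adversary attaches corrupted vertices to $b$ vertices of an honest graph, and a learner must find them with label queries. If every large cut of the honest graph has more than $b$ vertices, a constant number of labels determines the answer up to small error. We ask whether a polynomial-time learner can be as frugal, and show that it cannot. Assuming subexponential hardness of sparse noisy linear equations, an efficient learner needs $n^{\Omega(1)}$ labels to beat error $1/2$, even when the honest cuts exceed $b$ by any constant factor. It needs more than polylogarithmically many when the factor is $(\log n)^{1/8-\varepsilon}$. Under a Kesten–Stigum hypothesis for planted hypergraphs, which we support with a low-degree lower bound, the factor becomes $(\log n)^{1/2-\varepsilon}$, and this exponent is optimal. Under exponential hardness, small error requires linearly many labels.

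## 1 Introduction

A network under a Sybil attack has two resources for finding fake accounts: it can analyze its graph, and it can audit accounts by hand. Bressan et al. (2026) formalized this setting and gave an efficient algorithm that uses both. Their algorithm audits more accounts than the adversary has compromised. It also needs the honest graph to be better connected than the attack by a factor $\sqrt{\log n}$, which they suggest may reflect a gap between information and computation.

This paper asks what the audits are for. *Do labels supply information that the graph lacks, or do they replace computation that the learner cannot afford?*

**Our result.** Labels replace computation. We construct instances on which $O(1)$ labels suffice for an unbounded learner, while, under average-case hardness assumptions, an efficient learner with $n^{c}$ labels does no better than guessing. We know of no earlier computational lower bound in this model. Hardness of approximating separators does not by itself give one, because here one side of the hidden cut is promised to expand and the learner has an oracle for the cut.

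**Problem formulation.** For $A\subseteq V(G)$, the frontier $\partial_G(A)$ consists of the vertices outside $A$ with a neighbor in $A$. Let $\partial_t(G)$ be the minimum of $|\partial_G(A)|$ over $t\le |A|\le |V(G)|-t$.

**Definition 1 (Instance and slack).** An instance is an $n$-vertex graph $G=(V,E)$ with a hidden set $I$ of at most $n/2$ *corrupted* vertices. Its honest graph is $G^*=G[V^*]$, where $V^*=V\setminus I$, and its budget is $b=|\partial_G(I)|$. It has *slack $\rho$ at scale $\eta$* if $\partial_{\eta n}(G^*)>\rho b$.

The original model also lets the adversary add edges inside $G^*$. This only enlarges frontiers, and we do not use it.

**Definition 2 (Learner).** A learner receives $G$ and adaptively queries whether vertices lie in $I$. It *achieves error $\gamma$* if, with probability at least $1/2$, it returns $\hat I$ with $|\hat I\triangle I|\le\gamma n$.

Error $1/2$ is trivial. For fixed $\gamma$, Bressan et al. use $O(1+b\sqrt{\log n})$ queries at slack $\Theta(\sqrt{\log n})$ and scale $\Theta(\gamma/\log(1/\gamma))$. The following routine upper bounds serve as benchmarks for our lower bounds.

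**Proposition 3 (Two easy regimes).** *Fix $0<\eta\le 1/10$. At scale $\eta$, error $5\eta$ is achievable*

1. *at slack $1$, with $O(1)$ queries and exponential time;*
2. *at slack $C_\eta\sqrt{\log n}$, with $O(\log n)$ queries and polynomial time.*

The lower bounds rest on two testing problems with size parameter $N$. An algorithm *solves* such a problem if it tells the planted distribution from the null distribution with error probability $o(1)$.

*Sparse LPN.* There are $N$ variables over a prime field $\mathbb F_p$ and $m=p^4N$ independent equations. Each equation has three distinct uniform variables and uniform nonzero coefficients. In the null distribution the right-hand sides are uniform. In the planted distribution each right-hand side is computed from a hidden uniform $x^*\in\mathbb F_p^N$ with probability $1/2$, and is uniform otherwise.

**Hypothesis 4.** (a) There is $c_0>0$ such that, for every prime $p\le(\log N)^{O(1)}$, sparse LPN cannot be solved in time $2^{N^{c_0}}$. (b) For every fixed prime $p$ there is $c_p>0$ such that it cannot be solved in time $2^{c_pN}$.

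These are the subexponential and exponential forms of a standard assumption (Alekhnovich, 2003; Applebaum et al., 2017; Dao et al., 2023). Kocurek and Manohar (2025) give algorithms and sum-of-squares lower bounds for the corresponding refutation problem over general fields.

*Planted hypergraph.* Fix $J\ge4$. For an integer $P\ge2$, put $\theta=P^{-2J}$ and $M=P^{3J}N$. Each level $j=1,\dots,J+1$ has $2J$ vertex classes. Each such class has $M/P^{2j}$ vertices and a uniformly random hidden subset of density $\beta_j=\theta P^{j+1}$. We observe $M$ independent hyperedges, each with one vertex in every class. In the null distribution they are uniform. In the planted distribution each is drawn as follows.

- With probability $\theta$ it is *planted*, and its vertices are independent and uniform in the hidden sets.
- Otherwise, independently in each class, its vertex is uniform in the hidden set with probability $(\beta_j-\theta)/(1-\theta)$, and uniform in the complement with the remaining probability.

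In both distributions, the vertex in each class is marginally uniform.

**Hypothesis 5.** For every $J$ there are $c_0,P_0>0$ such that, for $P_0\le P\le(\log N)^{O(1)}$, the planted hypergraph problem cannot be solved in time $2^{N^{c_0}}$.

This problem lies a factor $\Omega(P^2)$ below its Kesten–Stigum threshold. Hardness in that regime is the general prediction of Krzakala and Zdeborová (2009); see Liu, Mohanty and Raghavendra (2021). The quantitative form above is ours, and it is less established than Hypothesis 4. Appendix C proves it for tests of degree $N^{1-\varepsilon}$.

Our main result is the following.

**Theorem 6 (Labels needed by efficient learners).** *Fix $0<\gamma<1/2$ and $0<\eta\le1/10$. Either assume Hypothesis 4(a) and let $\omega=8$, or assume Hypothesis 5 and fix any $\omega>2$. Let $\rho\ge1$ be a constant, or let $\rho=(\log n)^a$ for a fixed $0<a<1/\omega$. Then no polynomial-time learner achieves error $\gamma$ on all instances with slack $\rho$ at scale $\eta$ using at most*
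$$n^{c/\rho^{\omega}}$$
*queries. Here $c>0$ depends only on $\gamma,\eta,\omega$ and $a$.*

At every constant slack, then, the label complexity is $O(1)$ without a time limit and $n^{\Omega(1)}$ with one. Under Hypothesis 5, slack $(\log n)^{1/2-\varepsilon}$ still forces $\exp((\log n)^{\Omega(\varepsilon)})$ labels, while $O(\log n)$ labels suffice at slack $O(\sqrt{\log n})$. So $1/2$ is the exact exponent at which efficient learning with few labels becomes possible.

For small error the lower bound is linear.

**Theorem 7 (Linearly many labels).** *Assume Hypothesis 4(b). For every constant $\rho\ge1$ there are arbitrarily small $\gamma>0$, each with a constant $c>0$, such that no polynomial-time learner achieves error $\gamma$ on all instances with slack $\rho$ at scale $\gamma^{5/4}$ using at most $cn$ queries. In particular, $cb$ queries do not suffice.*

Here $\gamma$ depends on $\rho$. We do not prove a linear bound for fixed error and arbitrarily large slack, and Theorem 6 says nothing about learners that make as many as $b$ queries. We also do not know how to base either theorem on a worst-case assumption.

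**Auxiliary result: isoperimetry for symmetric functions.** The expansion of our honest graphs comes from the following inequality.

**Lemma 8.** *Let $H$ be a finite set and let $F:H^k\to\{0,1\}$ be invariant under permutations of its arguments. For $z\in H^{k-1}$, let $\tau(z)$ be the density of the smaller level set of $F(z,\cdot)$. Under the uniform measure,*
$$\operatorname{Var}F\le \mathbb E_z\sqrt{k\,\tau(z)} .$$

## 2 Related work

**Active learning and computation.** The model is due to Bressan et al. (2026). Gaps between statistical and efficient sample complexity are known in passive learning (Decatur, Goldreich and Ron, 1999; Daniely, Linial and Shalev-Shwartz, 2013). In our setting the learner sees all unlabeled data and chooses its queries.

**Graph partitioning.** Feige, Hajiaghayi and Lee (2008) approximate vertex separators within $O(\sqrt{\log n})$. Raghavendra, Steurer and Tulsiani (2012) and Louis, Raghavendra and Vempala (2013) prove hardness under the Small Set Expansion Hypothesis. OpenAI (2026) proves NP-hardness of every constant factor for uniform sparsest cut, and Bonnet (2026) extends this to bisection and treewidth. None of these statements promises an expanding side or allows queries.

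The promise matters. With *spectral* expansion, planted cuts admit constant-factor algorithms (Makarychev, Makarychev and Vijayaraghavan, 2012; Louis and Venkat, 2018). Theorem 6 shows that a constant-factor promise on vertex expansion is not enough for recovery.

**Planted sets with few neighbors.** Feige (2002) connected random constraint satisfaction to dense subgraphs and bisection. Bhaskara et al. (2012) used the incidence graph of local solutions and literals over a large alphabet, as we do. Planted shrinking sets appear in Applebaum, Barak and Wigderson (2010) and in Chlamtáč, Dinitz and Makarychev (2017).

**Powers and isoperimetry.** Passing from small sets to balanced cuts through a symmetrized power is an idea of Raghavendra, Steurer and Tulsiani. Lemma 8 is a relative of the inequalities of Talagrand (1993) and Bobkov and Götze (1999), and its proof is a martingale version of the semigroup argument of Ledoux (1994).

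**Organization.** Section 3 describes the reduction. Appendix A proves Theorem 6 and Lemma 8. Appendix B analyzes the two planted problems and proves Theorem 7. Appendix C contains the low-degree bound and the proof of Proposition 3.

**Notation.** Given $\gamma$ and $\eta$, put
$$\alpha=(1/2-\gamma)/8,\qquad \xi=\min\{\eta^2/144,\ \alpha/16\}.$$
Implicit constants may depend on $\gamma,\eta,J$. "With high probability" means with probability $1-o(1)$ as $N\to\infty$.

## 3 Techniques

### 3.1 A small isolated set

A *pool system* is a set $X$ of $M$ *items* with a multiset $\mathcal W$ of subsets of $X$, called *pools*. Let $\Gamma(T)$ be the number of pools that meet $T\subseteq X$. Given an integer $k$ and a number $b_0>0$, put
$$s(T)=k|T|/M,\qquad \mu(T)=1-(1-|T|/M)^k .$$

**Definition 9 (Isolated set).** A possibly empty set $S\subseteq X$ is *$\sigma$-isolated* if $\Gamma(S)\le b_0$, $|\mathcal W|\le kb_0$, and
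$$\Gamma(T)\ge\sigma b_0\sqrt{s(T)}\qquad\text{for all }T\subseteq X\setminus S\text{ with }s(T)\ge\xi. \tag{1}$$
It is *balanced* if $1/2-2\alpha\le\mu(S)\le1/2-\alpha$.

A balanced set has $1/4\le s(S)\le1$. Each planted problem will hide a balanced isolated set. In the null distribution, the empty set will be isolated.

### 3.2 Growing the set to half of the graph

We build a graph on unordered $k$-tuples of items and call a tuple corrupted if it contains an item of $S$. Tuples are connected through gate vertices, which exchange one item for the members of a pool.

This construction relies on the asymmetry of the model. The honest tuples are exactly the tuples over $X\setminus S$, where (1) holds. The corrupted side may have many sparse cuts, which the model allows.

To see why the honest side expands, take a cut of it and fix $k-1$ items. The cut then divides the choices for the last item, and (1) charges it the square root of the smaller part. Lemma 8 says that these square roots are large on average.

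### 3.3 Removing the labels

We run the learner on all $2^q$ answer sequences. Any output correlated with $I$ yields a set violating (1), and the violation can be checked.

**Theorem 10 (Reduction).** *Let $M\ge\max\{1/\alpha,4/\eta\}$, $\sigma\ge16\alpha^{-5/2}$ and $n=M^k(M^k+1)|\mathcal W|$. Suppose a polynomial-time learner achieves error $\gamma$ with $q$ queries on all $n$-vertex instances with slack $\eta\sigma/100$ at scale $\eta$. Then there is a test that, given $(X,\mathcal W,k,b_0)$, runs in time $2^qn^{O(1)}$ and*

1. *accepts with probability at least $1-1/n$ if some balanced set is $\sigma$-isolated;*
2. *never accepts if $\emptyset$ is $\sigma$-isolated.*

### 3.4 Where the exponents come from

Since $\log n=O(k\log M)$ in our applications, we want $\sigma$ to be a large power of $k$. Sparse LPN gives $\sigma=\Omega(k^{1/8})$.

The hypergraph problem is designed to approach $\sqrt k$. Informally, a set of density $\tau$ meets many of the random pools of size $1/\tau$. A planted set of density $\theta\approx1/k$ can be confined to about a $\theta/\sqrt\tau$ fraction of those pools without crossing the Kesten–Stigum threshold. The ratio is $\sqrt\tau/\theta\approx\sqrt k\cdot\sqrt{k\tau}$, which has exactly the form of (1). The levels supply a pool size for each range of $\tau$.

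## References

- M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
- B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.
- B. Applebaum, I. Damgård, Y. Ishai, M. Nielsen, L. Zichron. Secure arithmetic computation with constant computational overhead. CRYPTO 2017.
- A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. SODA 2012.
- S. Bobkov, F. Götze. Discrete isoperimetric and Poincaré-type inequalities. *Probab. Theory Relat. Fields*, 1999.
- É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.
- M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito, S. Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.
- E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union. SODA 2017.
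- A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS 2013.
- Q. Dao, Y. Ishai, A. Jain, H. Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. CRYPTO 2023.
- S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.
- U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.
- U. Feige, M. Hajiaghayi, J. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.*, 2008.
- N. Kocurek, P. Manohar. Spectral refutations of semirandom $k$-LIN over larger fields. arXiv:2508.18185, 2025.
- F. Krzakala, L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*, 2009.
- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.
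- M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. AMS*, 1994.
- S. Liu, S. Mohanty, P. Raghavendra. On statistical inference when fixed points of belief propagation are unstable. arXiv:2101.10882, 2021.
- A. Louis, P. Raghavendra, S. Vempala. The complexity of approximating vertex expansion. FOCS 2013.
- A. Louis, R. Venkat. Semi-random graphs with planted sparse vertex cuts. ICALP 2018.
- K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Approximation algorithms for semi-random partitioning problems. STOC 2012.
- OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, 2026.
- J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Sci.*, 1976.
- P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC 2012.
- M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *GAFA*, 1993.

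## A Lower bound for weak recovery

### A.1 Proof of Theorem 6

The following lemma is proved in Appendix B.

**Lemma 11 (Planted sets are isolated).** *Let $p$, respectively $P$, lie between a sufficiently large constant and $(\log N)^{O(1)}$. A sample of either testing problem can be turned in polynomial time into $(X,\mathcal W,k,b_0)$ with $M,|\mathcal W|\le N^{O(1)}$. With high probability, some balanced set is $\sigma$-isolated in the planted case, and $\emptyset$ is $\sigma$-isolated in the null case. The parameters are:*

1. *for sparse LPN, $k\le2p^2$ and $\sigma=p^{1/4}/24$;*
2. *for the planted hypergraph, $k\le P^{2J}$ and $\sigma=\Omega(P^{J-3})$.*

Under Hypothesis 5, fix $J$ with $2J/(J-3)\le\omega$. For a target $\bar\rho\ge1$, take a prime $p=\Theta(\bar\rho^{4})$ or an integer $P=\Theta(\bar\rho^{1/(J-3)})$, large enough that $\sigma\ge\max\{100\bar\rho/\eta,\,16\alpha^{-5/2}\}$. In both cases $k=O(\bar\rho^{\omega})$. So the $n$ of Theorem 10 satisfies
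$$\log n\le C_1\bar\rho^{\omega}\log N .$$

Suppose a learner as in the theorem exists, with $q=n^{c/\rho^\omega}$.

- If $\rho$ is constant, take $\bar\rho=\rho$. Then $\log q\le cC_1\log N$.
- If $\rho=(\log n)^a$, take $\bar\rho=(C_1\log N)^{a/(1-a\omega)}$. Then $\log n\le\bar\rho^{1/a}$, so $\rho\le\bar\rho$ and $\log q=c(\log n)^{1-a\omega}\le cC_1\log N$.

For $c=c_0/(2C_1)$ we get $q\le N^{c_0/2}$, while $n\le\exp((\log N)^{O(1)})$. By Lemma 11, the test of Theorem 10 solves the testing problem in time $2^{N^{c_0}}$ for large $N$. This contradicts the hypothesis. ∎

### A.2 Proof of Theorem 10

**The graph.** Put $L=M^k|\mathcal W|$. The graph $G$ has two kinds of vertices.

- *Tuple vertices* $(x,i)\in X^k\times[L]$. Two are adjacent when their tuples are permutations of each other. Write $K_x$ for the clique of tuple vertices containing $(x,1)$.
- *Gates* $(z,e,W)\in X^{k-1}\times X\times\mathcal W$. Such a gate is adjacent to all of $K_{(z,e')}$ for every $e'\in W\cup\{e\}$.

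There are $L$ gates, so $G$ has $n=L(M^k+1)$ vertices. It is built without knowledge of $S$.

Let $S$ be balanced and $\sigma$-isolated. Define $I$ to consist of the cliques $K_x$ for which $x$ has an entry in $S$, together with the gates adjacent only to such cliques. Then $|I|\le L(\mu(S)M^k+1)\le n/2$, because $\alpha M^k\ge1$.

**Lemma 12 (The honest side expands).** *The instance $(G,I)$ has slack $\eta\sigma/100$ at scale $\eta$.*

**Lemma 13 (Decoding).** *From any $\hat I\subseteq V$ one can compute in time $n^{O(1)}$ a list of sets $\hat S\subseteq X$, each with $s(\hat S)\le\alpha^{-3}$. If $|\hat I\triangle I|\le\gamma n$, some listed set has $s(\hat S\cap S)\ge\alpha/8$.*

**The test.** Draw the learner's random bits. Run it on $G$ with each of the $2^q$ answer sequences, aborting runs that exceed its time or query bound. For each output, and each $\hat S$ in the list for that output, maximize
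$$\Phi(T)=s(T)-\frac{\alpha}{16}\cdot\frac{\Gamma(T)}{b_0}\qquad\text{over }T\subseteq\hat S .$$
This is a maximum closure problem, so one minimum cut solves it (Picard, 1976). Accept if some maximum is at least $\alpha/16$. Repeat the procedure $\lceil\log_2n\rceil$ times.

Suppose $S$ exists. In each repetition one answer sequence is truthful, and with probability at least $1/2$ its output has error at most $\gamma n$. For the set given by Lemma 13, $T=\hat S\cap S$ has $\Phi(T)\ge\alpha/8-\alpha/16$. So the test accepts.

Suppose instead that $\emptyset$ is $\sigma$-isolated. If $\Phi(T)\ge\alpha/16$, then $\xi\le s(T)\le\alpha^{-3}$. Now (1) gives
$$\Phi(T)\le\sqrt{s(T)}\,\bigl(\alpha^{-3/2}-\alpha\sigma/16\bigr)\le0,$$
a contradiction. ∎

### A.3 Symmetric functions have small increments: proof of Lemma 8

Let $g$ be a symmetric $[0,1]$-valued function of $k$ independent uniform elements of a finite set. Put
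$$D_j=\mathbb E[g\mid x_{\le j}]-\mathbb E[g\mid x_{<j}].$$
Fix the prefix $x_{<j}$. The functions $\mathbb E[g\mid x_{<j},x_i]-\mathbb E[g\mid x_{<j}]$, for $i=j,\dots,k$, are projections of $g$ onto mutually orthogonal spaces of mean-zero functions. By symmetry they have equal norms. The conditional variance of $g$ is at most $1/4$, so Bessel's inequality gives, for every prefix,
$$\mathbb E_{x_j}D_j^2\le\frac1{4(k-j+1)} . \tag{2}$$

Now take $g=F$, so that $\operatorname{Var}F=\sum_j\mathbb E[FD_j]$. Fix all coordinates except $x_j$, and call them $z$. As functions of $x_j$, $D_j$ has mean zero and $F$ has variance at most $\tau(z)$. Cauchy–Schwarz and (2) give
$$\mathbb E[FD_j]\le\frac{\mathbb E_z\sqrt{\tau(z)}}{2\sqrt{k-j+1}} .$$
Sum over $j$ and use $\sum_{i\le k}1/(2\sqrt i)\le\sqrt k$. ∎

### A.4 The honest side expands: proof of Lemma 12

A vertex of $\partial_G(I)$ is a gate $(z,e,W)$ adjacent to both an honest and a corrupted clique. For such a gate, $e\in S$ or $W$ meets $S$. Therefore
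$$b\le M^{k-1}\bigl(|S||\mathcal W|+M\Gamma(S)\bigr)\le2M^kb_0 .$$

Let $H=X\setminus S$ and $h=|H|$. Balance gives $h^k\ge M^k/2$, and hence $h\ge M/2$. Take $A\subseteq V^*$ with $\eta n\le|A|\le|V^*|-\eta n$. Put $U=\partial_{G^*}(A)$ and $A'=V^*\setminus(A\cup U)$. It suffices to show
$$|U|\ge\eta\sigma M^kb_0/48 . \tag{3}$$

Applying (1) to $H$ gives $L\ge M^k\Gamma(H)\ge\sigma M^kb_0/2$. We may therefore assume $|U|<L$. No edge joins $A$ to $A'$, and each clique has at least $L$ vertices. So every honest clique meets exactly one of $A$ and $A'$. Define the symmetric function $F:H^k\to\{0,1\}$ by $F(x)=1$ when $K_x$ meets $A$.

Counting gates and vertices of $U$ separately,
$$|A|\le L|F^{-1}(1)|+L,\qquad |V^*\setminus A|\le L|F^{-1}(0)|+2L .$$
Each level set of $F$ thus has at least $\eta M^k-2\ge\eta h^k/2$ elements, and $\operatorname{Var}F\ge\eta/4$.

For $z\in H^{k-1}$, let $T_z\subseteq H$ be the smaller level set of $F(z,\cdot)$. Since $s(T_z)\ge k\tau(z)/2$, Lemma 8 gives
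$$\mathbb E_z\sqrt{s(T_z)}\ge\frac{\eta}{4\sqrt2}\ge\frac\eta6 .$$

If $e\in H\setminus T_z$ and $W$ meets $T_z$, the gate $(z,e,W)$ is honest and has neighbors in both $A$ and $A'$. It therefore lies in $U$. Moreover, (1) implies $\Gamma(T)\ge\sigma b_0(\sqrt{s(T)}-\sqrt\xi)$ for every $T\subseteq H$. Hence
$$|U|\ge\sum_z\frac h2\,\Gamma(T_z)\ge\frac{h^k}2\,\sigma b_0\Bigl(\frac\eta6-\frac\eta{12}\Bigr)\ge\frac{\eta\sigma M^kb_0}{48}.$$
This is (3). ∎

### A.5 Any advantage exposes the planted set: proof of Lemma 13

Put $g(x)=|\hat I\cap K_x|/|K_x|$, a symmetric function on $X^k$, and let $D_j$ be its increments. For every $j$ with $k-j+1>\alpha k$ and every $y\in X^{j-1}$, list the set
$$\hat S_y=\{e\in X:D_j(y,e)\ge\alpha/2\}.$$
By (2) and Markov's inequality, $s(\hat S_y)\le\alpha^{-3}$.

Let $f(x)$ indicate that $x$ has an entry in $S$, and write $\mu=\mu(S)=\mathbb Ef$. If $|\hat I\triangle I|\le\gamma n$, then $\mathbb E|g-f|\le\gamma(1+M^{-k})\le\gamma+\alpha$. On the other hand,
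$$\mathbb E|g-f|=\mu+(1-2\mu)\mathbb Eg-2\operatorname{Cov}(f,g)\ge\mu-2\operatorname{Cov}(f,g).$$
Since $\mu\ge\gamma+6\alpha$, we obtain $\sum_j\mathbb E[fD_j]=\operatorname{Cov}(f,g)\ge2\alpha$.

Let $a_j\in[0,1]$ be the larger of $0$ and $\max_y\operatorname{avg}_{e\in S}D_j(y,e)$. With the other coordinates fixed, $f$ is either constant or the indicator of $x_j\in S$. Thus $\mathbb E[fD_j]\le a_j|S|/M\le a_j/k$, and $\sum_ja_j\ge2\alpha k$.

The indices with $k-j+1\le\alpha k$ contribute at most $\alpha k$ to this sum. So some other index has $a_j\ge\alpha$. For the maximizing prefix $y$, at least an $\alpha/2$ fraction of $S$ lies in $\hat S_y$, because $D_j\le1$. As $s(S)\ge1/4$, the lemma follows. ∎

## B Isolated sets from planted problems

We use one tail bound. If $Z_1,\dots,Z_m\in[0,1]$ are independent with means at most $\nu$, then $\mathbb Ee^{Z_i}\le e^{2\nu}$, so
$$\Pr\Bigl[\sum_iZ_i\ge2\nu m+t\Bigr]\le e^{-t}. \tag{4}$$

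In both problems, $S$ is the set of planted items, and it is empty in the null case. In the planted case, $|S|/M=(1+o(1))\theta$ with high probability, for a known small $\theta$. Let $k$ be the largest integer with $1-(1-\theta)^k\le1/2-3\alpha/2$. When $\theta\le\alpha/4$, the set $S$ is then balanced with high probability, and
$$3/8\le k\theta\le1. \tag{5}$$

### B.1 Sparse LPN: proof of Lemma 11(1)

An item is an equation together with one of its $p^2$ solutions on its three variables. Thus $M=p^2m$. An item is planted if its solution agrees with $x^*$, so $\theta=(p+1)/(2p^3)$. By (5), $p^2/4\le k\le2p^2$.

A *literal* is a pair consisting of a variable and a value. Each item contains three literals. Write $\mathcal L(T)$ for the set of literals in the items of $T$, so that $|\mathcal L(S)|\le N$.

**Lemma 14.** *With high probability, in both distributions, every $T\subseteq X\setminus S$ of density $\tau=|T|/M\ge2p^{-3}$ has $|\mathcal L(T)|\ge\tau^{1/3}pN/2$.*

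*Proof.* Condition on $x^*$, and fix a set $U$ of $\lambda pN$ literals. For three distinct random variables, the expected number of assignments to them that use only literals of $U$ is at most $(\lambda p)^3$, by Maclaurin's inequality.

An assignment other than the planted one solves the equation with probability at most $1/(p-1)$. For a uniform right-hand side this is clear. Otherwise, reveal last the coefficient of a variable on which the assignment differs from $x^*$.

Hence the expected fraction of an equation's items that are unplanted and lie within $U$ is at most $2\lambda^3$. Apply (4) with $t=pN$, and take a union bound over the $2^{pN}$ sets $U$. With high probability, for every $U$, the unplanted items within $U$ have density at most $4\lambda^3+p^{-3}$. Taking $U=\mathcal L(T)$ gives $4\lambda^3\ge\tau/2$. ∎

The pools are all singletons, together with $p^4$ copies, for each literal, of the set of items containing it. Thus $\Gamma(T)=|T|+p^4|\mathcal L(T)|$. With $b_0=8m$ we have $\Gamma(S)\le2m\le b_0$ and $|\mathcal W|\le2p^2m\le kb_0$.

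Let $T\subseteq X\setminus S$ have $s=s(T)\ge\xi$. Its density is at least $s/(2p^2)$, which is at least $2p^{-3}$ for $p\ge4/\xi$. Lemma 14 and the inequality $u+v\ge u^{1/4}v^{3/4}$ give
$$\Gamma(T)\ge\frac m3\bigl(s+(ps)^{1/3}\bigr)\ge\frac m3\,p^{1/4}\sqrt s=\frac{p^{1/4}}{24}\,b_0\sqrt s .\qquad∎$$

### B.2 Planted hypergraphs: proof of Lemma 11(2)

The items are the $M$ hyperedges. Put $r=2J$, and let $R=r(J+1)$ be the number of classes. Each vertex at level $j$ contributes $P^j$ copies of the pool of hyperedges containing it.

Each class contributes at most $P^j\beta_jM/P^{2j}=\theta PM$ to $\Gamma(S)$. Set $b_0=R\theta PM$. Then $\Gamma(S)\le b_0$, and $|\mathcal W|\le RM/P\le kb_0$ by (5).

Condition on the hidden sets. Fix a level $j$ and a subset of each of its $r$ classes, and let $\lambda$ be the largest density of these subsets. The vertices of an unplanted hyperedge are independent, and each has a law at most twice the uniform one. So the hyperedge falls in all $r$ subsets with probability at most $(2\lambda)^r$.

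Apply (4) with $t=rM/P^{2j}$, and take a union bound over the $2^t$ choices of subsets and over the levels. With high probability, for every choice, the unplanted hyperedges falling in all $r$ subsets have density at most
$$2(2\lambda)^r+r/P^{2j}. \tag{6}$$

Let $T\subseteq X\setminus S$ have density $\tau$ and $s=s(T)\ge\xi$. By (5), $\tau\ge s\theta\ge\xi\theta$. Choose the least $j\ge1$ with $P^{2j}\ge2r/\tau$. For large $P$ we have $j\le J+1$, and minimality gives $P^{j}\le P\sqrt{2r/\tau}$.

Apply (6) to the level-$j$ vertices of the hyperedges in $T$. In some class they have density
$$\lambda\ge\tfrac12(\tau/4)^{1/r}=\Omega(1/P),$$
since $\theta^{1/r}=1/P$. Therefore
$$\frac{\Gamma(T)}{b_0}\ge\frac{\lambda M/P^{j}}{R\theta PM}=\Omega\Bigl(\frac{\sqrt\tau}{\theta P^3}\Bigr)=\Omega(P^{J-3})\sqrt s .\qquad∎$$

### B.3 Proof of Theorem 7

Fix a prime $p$ that is large in terms of $\rho$. Put $\gamma=p^{-2}/16$ and $\eta=\gamma^{5/4}=p^{-5/2}/32$. The vertices of $G$ are the items and literals of Appendix B.1. The literals form a clique, and each item is adjacent to its three literals. Thus $n=(p^6+p)N$. In the planted case take $I=S$, so that $b\le N$. Assume that the event of Lemma 14 holds.

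*Slack.* Suppose $A\subseteq V^*$ has $\eta n\le|A|\le|V^*|-\eta n$ and a frontier $U$ of size at most $\rho N$. Since the literals form a clique, one of $A$ and $V^*\setminus(A\cup U)$ contains no literal. Call it $T$. Then $\mathcal L(T)\subseteq U$, and $|T|\ge\eta n-\rho N\ge\eta M/2\ge 2p^{-3}M$. Lemma 14 gives $|U|\ge p^{1/6}N/8>\rho N$, a contradiction. So the instance has slack $\rho$.

*The test.* Run the learner on all answer sequences, as in Appendix A.2. For each output with $|\hat I\cap X|\le m$, maximize
$$\frac{|T|}m-\frac{|\mathcal L(T)|}{8N}\qquad\text{over }T\subseteq\hat I\cap X .$$
Accept if some maximum is at least $1/8$.

In the planted case, $3m/8\le|S|\le7m/8$ with high probability. A successful run errs on at most $\gamma n\le m/8$ vertices. Its output meets the size bound, and $T=\hat I\cap S$ has value at least $1/4-1/8$.

In the null case, a set of value at least $1/8$ has $m/8\le|T|\le m$. Lemma 14 gives $|\mathcal L(T)|\ge p^{1/3}N/4\ge8N$, so its value is at most $0$. The test therefore rejects.

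With $O(\log N)$ repetitions, a learner making $cn$ queries solves sparse LPN in time $2^{c(p^6+p)N}N^{O(1)}$. For small $c$ this contradicts Hypothesis 4(b). ∎

## C Supporting results

### C.1 Low-degree evidence for Hypothesis 5

A statistic has *degree* $\Delta$ if it is a sum of functions of at most $\Delta$ hyperedges each. The next bound is unconditional, but it is only evidence for the hypothesis. Its proof uses the usual split into small and large overlaps (Kunisky, Wein and Bandeira, 2019).

**Proposition 15.** *Fix $J\ge4$ and $\varepsilon>0$, and let $P_0(J)\le P\le(\log N)^{O(1)}$. Every statistic $f$ of degree $\Delta\le N^{1-\varepsilon}$ satisfies*
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le\bigl(O(1/P)+o(1)\bigr)\sqrt{\operatorname{Var}_{\rm null}f}.$$

*Proof.* Index the classes as $Y_1,\dots,Y_R$. Let $B_i\subseteq Y_i$ be the hidden set, now writing $\beta_i$ for its density, and let $\chi_i$ be its standardized indicator. Given $B$, the likelihood ratio of one hyperedge is
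$$\ell_B=\sum_{A\subseteq[R]}c_A\prod_{i\in A}\chi_i ,$$
where the coefficients do not depend on $B$. We have $c_\emptyset=1$ and $c_{\{i\}}=0$. Also $\sum_Ac_A^2\le\|\ell_B\|_\infty\le\Lambda:=\theta^{-R}$. Computing the covariance of two indicators gives
$$c_{\{i,i'\}}=\frac{\theta}{1-\theta}\sqrt{\frac{(1-\beta_i)(1-\beta_{i'})}{\beta_i\beta_{i'}}},\qquad\text{so}\qquad Mc_{\{i,i'\}}^2\le P^{-2}\sqrt{|Y_i||Y_{i'}|}. \tag{7}$$
The factor $P^{-2}$ is the margin below the Kesten–Stigum threshold.

Let $B'$ be an independent copy of $B$, and put $u_i=\langle\chi_i,\chi_i'\rangle\in[-1,1]$. The $u_i$ are independent, and
$$K:=\langle\ell_B,\ell_{B'}\rangle-1=\sum_{|A|\ge2}c_A^2\prod_{i\in A}u_i .$$
The projection of the full likelihood ratio onto degree $\Delta$ has squared norm $\mathbb E\sum_{t\le\Delta}\binom MtK^t$. By Cauchy–Schwarz, it suffices to bound this by $1+O(P^{-2})+o(1)$.

The Chernoff bound for the hypergeometric variable $|B_i\cap B_i'|$ gives
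$$\Pr[|u_i|\ge v]\le2\exp(-v^2|Y_i|/12)\qquad(0\le v\le\beta_i). \tag{8}$$
Let $\mathcal E$ be the event $\max_i|u_i|\le\Lambda^{-3}$, and put $Z=\sum_i|Y_i|u_i^2$.

On $\mathcal E$, the pairs contribute at most $RP^{-2}Z/2$ to $M|K|$, by (7). Larger sets contribute at most $M\Lambda\max_i|u_i|^3\le Z/\Lambda$, since $M/|Y_i|\le\Lambda$. So the truncated sum is at most $e^{M|K|}\le e^{RP^{-2}Z}$. Integrating (8), its expectation over $\mathcal E$ is at most $(1+48R/P^2)^R$ once $P^2\ge24R$.

The complement of $\mathcal E$ has probability at most $2R\exp(-N\Lambda^{-6}/12)$, and there the sum is at most $2(M\Lambda)^\Delta$. Since $\Lambda\le(\log N)^{O(1)}$, its contribution is $o(1)$. ∎

### C.2 Proof of Proposition 3

Put $t=\lceil\eta n\rceil$, and assume $n$ is large. In each part we compute, without queries, a list containing a set within distance $3t$ of $V^*$. By Hoeffding's inequality, empirical risk minimization over a list of $\ell$ sets then achieves error $5\eta$ with $O(\eta^{-2}\log(2\ell))$ random labels.

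*Part 1.* Call $C$ a candidate if $|C|\ge n/2$ and $\partial_t(G[C])>|\partial_G(V\setminus C)|$. The set $V^*$ is a candidate.

Take candidates $C,C'$ with $|\partial_G(V\setminus C')|\le|\partial_G(V\setminus C)|$. The frontier of $C\setminus C'$ in $G[C]$ lies in $\partial_G(V\setminus C')$. Hence $|C\setminus C'|<t$ or $|C\cap C'|<t$. If their sizes differ by at most $t$, it follows that $|C\triangle C'|<3t$ or $|C\cap C'|<t$.

Three candidates cannot pairwise intersect in fewer than $t$ vertices. So a maximal family of candidates at pairwise distance at least $3t$ has $O(1/\eta)$ members. This family is the list.

*Part 2.* Consider partitions $(A,U,A')$ of a graph with no edge between $A$ and $A'$. Feige, Hajiaghayi and Lee (2008) approximate the minimum of $|U|/(|A\cup U||A'\cup U|)$ within $O(\sqrt{\log n})$ in polynomial time. Up to a further factor $2$, this also approximates the minimum of the ratio $|U|/\min\{|A\cup U|,|A'\cup U|\}$.

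Try every value of $b$, and put $\lambda=C'b\sqrt{\log n}/t$ for a large constant $C'$. Start with the single piece $V$. Whenever the algorithm finds a partition of ratio at most $\lambda$ in a piece with at least $t$ vertices, delete $U$ and split the piece. List all final pieces.

Consider the correct value of $b$. Charge each deletion to the smaller of $A\cup U$ and $A'\cup U$. A charged vertex is deleted or its piece halves. So at most $\lambda n(1+\log_2(1/\eta))$ vertices are deleted. For large $C_\eta$ this is less than $\partial_t(G^*)$, which is at most $t$.

Every union of pieces therefore contains fewer than $t$ or more than $|V^*|-t$ honest vertices, and the union of all pieces contains more. Adding pieces one at a time shows that a single piece $C$ contains more than $|V^*|-t$ honest vertices. If $|C\cap I|\ge t$, then $A=C\cap I$ and $U=C\cap\partial_G(I)$ give ratio at most $b/t$, and $C$ would have been split. Hence $|C\triangle V^*|<2t$. ∎
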